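\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sd}{\mathbb{S}^{d-1}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Contrastive Learning with Unknown Noise:\\ Learned Temperatures and the Cone Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
InfoNCE recovers spherical latent variables when positive pairs follow a von Mises-Fisher law and the temperature matches its concentration. In practice the law is unknown, and the temperature is either learned or set low. We describe the global minimizers of the population loss in both cases, for encoders of the latent dimension. With a learned temperature, every minimizer recovers the latents exactly, up to an orthogonal map. This holds in every dimension $d\ge2$ and for every isotropic noise density that decreases with angle, however heavy its tails. The learned inverse temperature $\beta_*$ is an explicit function of the mean cosine of a positive pair. At a fixed inverse temperature $\beta\ge\beta_*$ the embedding contracts into a cone. Its variance is $\beta_*/\beta$ up to a relative error $O(\sqrt{\log d/d})$, uniformly in the temperature and the noise law. After centering and rescaling, it recovers the latents with squared error of order $\log d/d$ at a fixed relative spectral gap, which is optimal up to the logarithm. Both results rest on a sharp inequality between the uniformity term of InfoNCE and the mean of the embedding. We prove it using exit times of Brownian motion from the ball.
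\end{abstract}

\section{Introduction}

A contrastive encoder is trained only to tell related observations from unrelated ones. Whether this is enough to recover the factors that generated the data is the central identifiability question for the method. The standard objective is InfoNCE \citep{oord}, applied to unit-norm embeddings and their cosine similarities. Its one scalar parameter, the temperature, sets the angular scale at which two embeddings count as different.

The basic positive answer is due to \citet{zimmermann}. If the latents are uniform on a sphere and positive pairs follow a von Mises-Fisher (vMF) law, then minimizers invert the generator up to an orthogonal map. The scale of the similarities must match the vMF concentration, and the authors point out that this scale can be learned. Their proof reads the loss as a cross-entropy and shows that a minimizer reproduces the true conditional law. They also observe accurate recovery when the conditional is misspecified, and they leave that observation without a proof.

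Under misspecification the cross-entropy argument is unavailable, and a low temperature creates a further difficulty. An encoder can reduce the distance between positive pairs by moving all embeddings into a narrow cone, while the low temperature keeps negative pairs distinguishable. If the temperature is learned, the cone and the temperature can shrink together without limit. A recovery theorem must therefore compare the true latents with every such contraction. It is not enough to know that the uniformity term is smallest at the uniform law \citep{wang}. We need its precise increase when the embedding has a nonzero mean.

We prove that, for every probability measure $\mu$ on $\Sd$ with mean $m$ and every inverse temperature $\beta>0$,
\begin{equation}
\label{eq:intro}
U_\beta(\mu):=\int\log\left(\int e^{-\beta\|x-y\|^2/2}\,d\mu(y)\right)d\mu(x)
\;\ge\;U_{\beta(1-\|m\|^2)}(\nu),
\end{equation}
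where $\nu$ is the uniform law. Thus a contracted embedding is never better than a uniform embedding at a correspondingly higher temperature. The factor $1-\|m\|^2$ is the same one that contraction gains in the alignment term.

This settles the case of a learned temperature. Whenever the latent coordinates are the features most correlated across a positive pair, the minimizers are exactly the orthogonal images of the latents, at one explicit inverse temperature $\beta_*$. The hypothesis holds for every isotropic noise density that decreases with angle. It covers normalized Gaussian noise, heavy-tailed laws, and contamination by any fraction of unrelated pairs below one.

The same inequality describes a temperature that is fixed too low. Once $\beta$ exceeds $\beta_*$ by a relative margin of order $\sqrt{\log d/d}$, orthogonal maps are no longer optimal. The minimizers form a cone with $\|m\|^2\approx1-\beta_*/\beta$, and inside it they are still approximately a rotated copy of the latents. The estimates do not deteriorate as the temperature tends to zero.

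The spectral bound on alignment and the Brownian identities used below are known. The new results are inequality \eqref{eq:intro}, exact recovery with a learned temperature, and the description of the cone regime. We also determine when a spare output coordinate destroys exact recovery. Proofs are collected in the Appendix.

\section{Related work}

Likelihood-based identifiability results require the similarity in the loss to match the law of the positive pairs. \citet{zimmermann} treat vMF pairs on the sphere and norm-based conditionals on convex bodies. \citet{rusak} allow anisotropic conditionals and change the loss accordingly. \citet{zaliaduonis} study sampling conditions and inductive bias, starting from the vMF model. The survey of \citet{karakasis} lists knowledge of the form of the conditional as a requirement of this approach. We keep the ordinary cosine loss and make no parametric assumption on the pairs.

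A second line is spectral. Slow feature analysis \citep{sprekeler} and the spectral contrastive loss \citep{haochen} return leading eigenfunctions of the pair operator. For InfoNCE itself, the closest result is that of \citet{betser}. They bound alignment in terms of maximal correlation and the embedding mean, and we use this bound. To show that a uniform embedding is optimal, they either assume that alignment has reached a plateau or add an entropy regularizer that pays for the mean. Inequality \eqref{eq:intro} shows that neither device is needed when the temperature is learned and a uniform embedding attains the maximal correlation.

Narrow cones of embeddings were documented by \citet{liang}, and \citet{mager} relate such contraction to the temperature. In a well-specified finite model with an unrestricted Gram matrix, \citet{shi} observe that a change of temperature is absorbed exactly by mixing that matrix with the all-ones matrix. This mixing uses an additional output coordinate. Our cone law has the same form, but it holds without a spare coordinate and under misspecification.

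Three tools come from elsewhere. Our dual bound on $U_\beta$ is a form of the variational description of entropic self-transport in \citet{feydy}. The link between vMF laws and exit points of drifted Brownian motion is classical \citep{kent}. One of our competitor encoders is the M\"obius map of \citet{kato}, and we bound its entropy cost by the transport calculation of \citet{sablica}. Table~\ref{tab:compare} compares the conclusions.

\begin{table}[htbp]
\centering\small
\caption{Results on global minimizers of the population InfoNCE loss on the sphere.}
\label{tab:compare}
\begin{tabular}{llll}
\toprule
Result & Positive pairs & Temperature & Conclusion\\
\midrule
\citet{zimmermann} & vMF & matched or learned & exact recovery\\
\citet{betser} & spectral condition & fixed, loss regularized & uniform law optimal\\
Theorem~\ref{thm:learned} & spectral condition & learned & exact recovery\\
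Theorem~\ref{thm:cone} & monotone isotropic & any fixed $\beta\ge\beta_*$ & cone law, approximate recovery\\
\bottomrule
\end{tabular}
\end{table}

\section{The objective and the latent model}

Throughout, $d\ge2$ and $n=d-1$. Define
\[
\Lambda_d(t)=\log\int e^{tx_1}\,d\nu(x),\qquad A_d=\Lambda_d',\qquad u(t)=U_t(\nu)=\Lambda_d(t)-t.
\]
The function $A_d(t)$ is the mean cosine of a vMF law with concentration $t$. It increases from $0$ to $1$.

\subsection{Population loss and calibrated temperature}

A positive pair $(X,X')$ consists of two observations with the same marginal law. An encoder is a measurable map $h$ into $\Sd$, shared by both views. We identify encoders that agree almost surely. Let $\mu$ be the law of $h(X)$, let $m$ be its mean, and let $v=1-\|m\|^2$ be its total variance.

With $N$ independent negatives $X_1,\dots,X_N$ from the marginal, the normalized InfoNCE loss is
\[
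\mathcal L_N(h,\beta)=\E\log
\frac{e^{\beta h(X)^\top h(X')}+\sum_{i=1}^Ne^{\beta h(X)^\top h(X_i)}}
{(N+1)\,e^{\beta h(X)^\top h(X')}}.
\]
As in \citet{wang} and \citet{zimmermann}, we study its limit as $N\to\infty$,
\begin{equation}
\label{eq:loss}
\mathcal L(h,\beta)=\frac\beta2\,\E\|h(X)-h(X')\|^2+U_\beta(\mu).
\end{equation}

Let $\lambda$ be the supremum of $\E f(X)f(X')$ over scalar functions with $\E f(X)=0$ and $\E f(X)^2=1$. We assume $0<\lambda<1$ and set
\begin{equation}
\label{eq:calibrated}
\ell(t)=\Lambda_d(t)-\lambda t,\qquad
\beta_*=A_d^{-1}(\lambda),\qquad
J_d(\lambda)=-\ell(\beta_*).
\end{equation}
The function $\ell$ is strictly convex and has its minimum at $\beta_*$. We call $\beta_*$ the calibrated inverse temperature.

\subsection{Positive pairs without a parametric law}

Suppose that a latent variable $Z\sim\nu$ is a function of $X$. Let $\Pi$ be the orthogonal projection in $L^2$ onto the span of its coordinates. We say that the \emph{spectral condition} holds with gap $\gamma>0$ if every centered $f\in L^2$ satisfies
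\begin{equation}
\label{eq:spectral}
\E f(X)f(X')\le\lambda\|f\|_2^2-\gamma\|f-\Pi f\|_2^2,
\qquad\text{with equality when }f=\Pi f.
\end{equation}

Our main example is the \emph{monotone isotropic model}. Here $Z\sim\nu$, and $Z'$ given $Z=z$ has density $p(z^\top z')$ with respect to $\nu$, where $p$ is nondecreasing and nonconstant on $(-1,1)$. The observations are $X=g(Z)$ and $X'=g(Z')$ for an unknown injective Borel map $g$ into a Euclidean space. In this model we regard encoders as functions of $Z$. The pair operator acts on spherical harmonics of degree $k$ by a scalar $\lambda_k$.

\begin{proposition}
\label{prop:monotone}
In the monotone isotropic model, $\sup_{k\ge2}|\lambda_k|<\lambda_1<1$. Hence the spectral condition holds with $\lambda=\lambda_1=\E Z^\top Z'$ and $\gamma=\lambda_1-\sup_{k\ge2}\lambda_k$.
\end{proposition}

The dominance of the first harmonic for monotone kernels is known \citep{hwang}. We include a short proof of the strict form that we need.

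\section{A sharp uniformity inequality and exact recovery}

\subsection{The cost of a nonzero mean}

\begin{theorem}
\label{thm:uniformity}
For every $\beta>0$ and every probability measure $\mu$ on $\Sd$ with mean $m$ and variance $v=1-\|m\|^2$,
\[
U_\beta(\mu)\ge u(\beta v).
\]
Equality holds exactly when $\mu$ is uniform or a point mass. Moreover, there is a continuous function $\Delta_d$ on $(0,\infty)\times[0,1)$, with $\Delta_d(t,0)=0$ and strictly increasing in its second argument, such that
\begin{equation}
\label{eq:deficit}
U_\beta(\mu)\ge u(\beta v)+\Delta_d(\beta v,\|m\|)\qquad\text{whenever }v>0.
\end{equation}
\end{theorem}

The proof bounds $U_\beta$ from below using test measures indexed by a point of the unit ball. Each is the discounted exit law of a Brownian motion started at that point. We optimize over the point and follow the resulting bound along a curve on which $\beta v$ is constant. Its derivative is a negative multiple of the covariance between the direction of a drift and the mean exit time under that drift. The covariance is negative, because a drift toward the nearest part of the boundary shortens the exit time.

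\subsection{Learned temperature}

Put $t=\beta v$. Applying the definition of $\lambda$ to each coordinate of $h-m$ shows that the alignment term in \eqref{eq:loss} is at least $(1-\lambda)t$. Theorem~\ref{thm:uniformity} then gives $\mathcal L(h,\beta)\ge\ell(t)$. This bound depends on the encoder and the temperature only through $t$.

\begin{theorem}
\label{thm:learned}
For every law of positive pairs with $0<\lambda<1$, every encoder, and every $\beta>0$,
\begin{equation}
\label{eq:ceiling}
\mathcal L(h,\beta)\ge-J_d(\lambda).
\end{equation}
Under the spectral condition this bound is attained, and the joint minimizers over $(h,\beta)$ are exactly
\[
h(X)=QZ,\quad Q\in O(d),\qquad\beta=\beta_*.
\]
If the inverse temperature is restricted to $(0,\bar\beta]$, the minimizers are the same encoders with $\beta=\min\{\bar\beta,\beta_*\}$.
\end{theorem}

In the monotone isotropic model, the learned inverse temperature is therefore the concentration of the vMF law with the true mean cosine. No other feature of the noise affects the minimizers. The first statement needs no latent model. It says that the InfoNCE estimate $-\mathcal L$ of mutual information cannot exceed $J_d(\lambda)$ with a shared encoder, even with infinitely many negatives.

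Implementations usually clip the learned inverse temperature \citep{radford}. With clipping, recovery is stable under finite batches and inexact optimization.

\begin{corollary}
\label{cor:finite}
Assume the spectral condition and fix $\bar\beta\ge\beta_*$. Suppose that $(h_N,\beta_N)$ minimizes $\mathcal L_N$ over all encoders and $\beta\in(0,\bar\beta]$, up to an error that tends to zero. Then $\beta_N\to\beta_*$ and $\min_{Q\in O(d)}\E\|h_N(X)-QZ\|^2\to0$.
\end{corollary}

\subsection{The role of the output dimension}

The loss is convex in the similarity kernel, so one might expect a proof of Theorem~\ref{thm:learned} by convex optimization over positive semidefinite kernels. Such a proof would apply in every output dimension, and there the conclusion is false. Let $a_k(t)$ be the eigenvalue of degree $k$ for vMF pairs with concentration $t$.

\begin{proposition}
\label{prop:extra}
Consider the monotone isotropic model with encoders into $\mathbb S^{D-1}$, where $D>d$. The pair $h(z)=(z,0)$, $\beta=\beta_*$ is a joint minimizer if and only if $\lambda_k\le a_k(\beta_*)$ for all $k\ge2$. This condition fails for every mixture of a nonuniform vMF law with a uniform component of weight $\epsilon\in(0,1)$.
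\end{proposition}

Thus unrelated pairs do not affect the optimal encoders when the dimensions match, while any positive fraction of them does so when one more coordinate is available.

\section{Fixed temperature and the cone regime}

For fixed $\beta\le\beta_*$, Theorem~\ref{thm:learned} with $\bar\beta=\beta$ gives exact recovery. For $\beta>\beta_*$, an orthogonal encoder has loss $\ell(\beta)$, which grows without bound. The next result shows that contraction removes almost all of this excess.

\begin{proposition}
\label{prop:competitor}
In the monotone isotropic model with $d\ge10$, every $\beta\ge\beta_*$ satisfies
\[
0\le\inf_h\mathcal L(h,\beta)+J_d(\lambda)\le\lambda^2(6+\log d).
\]
\end{proposition}

For comparison, $J_d(\lambda)\ge n\lambda^2/2$. The proof uses two encoders. When $1-\lambda^2\ge1/d$, we project the sphere onto a single latitude. This discards one dimension, which becomes expensive as the noise vanishes. For smaller noise we use a M\"obius contraction, which keeps every dimension and whose entropy cost almost exactly offsets the change of scale.

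\begin{theorem}
\label{thm:cone}
There are absolute constants $C$ and $d_0$ with the following property. Consider the monotone isotropic model with $d\ge d_0$, fix $\beta\ge\beta_*$, and let $h$ satisfy $\mathcal L(h,\beta)\le\inf_{h'}\mathcal L(h',\beta)+\lambda^2$. Then
\begin{align}
\left|\frac{\beta}{\beta_*}\bigl(1-\|m\|^2\bigr)-1\right|
&\le C\sqrt{\frac{\log d}{d}},\label{eq:cone}\\
\min_{Q\in O(d)}\E\left\|\sqrt{\frac{\beta}{\beta_*}}\,\bigl(h(Z)-m\bigr)-QZ\right\|^2
&\le C\left(1+\frac{\lambda(1-\lambda^2)}{\gamma}\right)\frac{\log d}{d}.\label{eq:recovery}
\end{align}
For fixed $d$ and $p$, and any choice of such encoders, the left side of \eqref{eq:recovery} has lower limit at least $1/(3d)$ as $\beta\to\infty$.
\end{theorem}

An orthogonal encoder has $m=0$. By \eqref{eq:cone}, it is not a minimizer when $\beta>(1+C\sqrt{\log d/d})\beta_*$. Hence $\beta_*$ is asymptotically the threshold for exact recovery, simultaneously for all monotone isotropic noise laws.

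The ratio $\lambda(1-\lambda^2)/\gamma$ is an inverse relative spectral gap. For vMF pairs of any concentration, the Tur\'an inequality for Bessel functions gives $\lambda_k\le\lambda^2$ for $k\ge2$, so the ratio is at most $2$. For vMF pairs of concentration $\kappa$ mixed with any fraction of unrelated pairs, it is at most $1/(1-A_d(\kappa))$.

\section{Discussion}

A learned temperature removes the need to know the noise law in the spherical model. The inverse temperature moves to the value determined by the mean cosine, and the encoder recovers the latents exactly. If the temperature is fixed too low, the encoder compensates by reducing its variance. In this model the width of the cone therefore measures the mismatch, and $\beta(1-\|m\|^2)$ estimates the calibrated value from the embeddings alone.

The results concern global minimizers over unrestricted encoders and say nothing about training dynamics. The recovery statements assume a uniform latent marginal and a shared encoder. In the cone regime we describe the minimizers approximately and in high dimension. Their exact form, the exact critical temperature at finite $d$, and the necessity of the logarithm in \eqref{eq:recovery} remain open.

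\appendix
\section{Proofs and auxiliary inequalities}

Write $K(x,y)=e^{-\beta\|x-y\|^2/2}$, $K\alpha(x)=\int K(x,y)\,d\alpha(y)$, and $\langle\sigma,\alpha\rangle_K=\int K\alpha\,d\sigma$. The Gaussian kernel has a positive Fourier transform, so this is an inner product on finite signed measures on $\R^d$.

\subsection{Monotone isotropic noise}

\begin{proof}[Proof of Proposition~\ref{prop:monotone}]
Let $P_k^{(d)}$ be the Gegenbauer polynomial for $\Sd$, normalized by $P_k^{(d)}(1)=1$. The Funk-Hecke formula gives $\lambda_k=c_d\int_{-1}^1p(s)P_k^{(d)}(s)(1-s^2)^{(d-3)/2}ds$ with $c_d>0$. The Gegenbauer differential equation and the identity $(P_k^{(d)})'=k(k+d-2)P_{k-1}^{(d+2)}/n$ give
\[
\int_c^1P_k^{(d)}(s)(1-s^2)^{(d-3)/2}\,ds=\frac1n(1-c^2)^{n/2}P_{k-1}^{(d+2)}(c),\qquad k\ge1.
\]
Up to an additive constant, $p$ is a mixture of the indicators $1\{s\ge c\}$ under the nonzero positive measure $dp(c)$. By Fubini's theorem,
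\[
\lambda_k=\frac{c_d}{n}\int_{(-1,1)}(1-c^2)^{n/2}P_{k-1}^{(d+2)}(c)\,dp(c),\qquad k\ge1.
\]
For $|c|<1$, the value $|P_j^{(d+2)}(c)|$ is smaller than one when $j\ge1$ and tends to zero as $j\to\infty$. Hence $|\lambda_k|<\lambda_1$ for $k\ge2$, and $\lambda_k\to0$ by dominated convergence. Also $\lambda_1=\E Z^\top Z'<1$, because the conditional law has a density. Expansion in spherical harmonics gives \eqref{eq:spectral}.
\end{proof}

\subsection{A dual bound and an exit-time comparison}

\begin{lemma}
\label{lem:dual}
Let $\mu$ be a compactly supported probability measure on $\R^d$ and let $\alpha$ be a nonzero finite positive measure. Then
\[
U_\beta(\mu)\ge2\int\log K\alpha\,d\mu-\log\langle\alpha,\alpha\rangle_K.
\]
If $\mu$ is supported on $\Sd$ and equality holds with $\alpha=\nu$, then $\mu=\nu$.
\end{lemma}

\begin{proof}
Set $w=(K\mu)^{-1/2}$. The inequality $2w(x)w(y)\le w(x)^2+w(y)^2$ gives $\langle w\mu,w\mu\rangle_K\le1$. By the Cauchy-Schwarz and Jensen inequalities,
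\[
\langle\alpha,\alpha\rangle_K^{1/2}\ge\int w\,K\alpha\,d\mu
\ge\exp\left(\int\log K\alpha\,d\mu-\tfrac12U_\beta(\mu)\right).
\]
For $\alpha=\nu$, equality in the first step makes $w\mu$ proportional to $\nu$. Since $K\nu$ is constant on the sphere, equality in the second makes $w$ constant $\mu$-almost everywhere. Thus $\mu=\nu$.
\end{proof}

\begin{lemma}
\label{lem:exit}
Fix $\beta>0$ and $0<\theta<1$. For $x\in\Sd$, let $T(x)$ be the mean exit time from the unit ball of the diffusion with generator $\nabla^2/(2\beta)+x^\top\nabla$, started at $\theta e_1$. Here $\nabla^2$ is the Laplacian. Then $T(x)$ is a strictly decreasing function of $x_1$.
\end{lemma}

\begin{proof}
Rotate the drift to $e_1$ and put $\mathcal G=\nabla^2/(2\beta)+\partial_1$. The mean exit time $\phi(y)$ from $y$ solves $\mathcal G\phi=-1$ in the ball and vanishes on the sphere. It is positive inside, smooth up to the boundary, and even in $y_2$. If $x_1=\cos\psi$ with $\psi\in[0,\pi]$, then
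\[
T(x)=\phi(\theta\cos\psi,\theta\sin\psi,0,\dots,0).
\]

Work in the half ball $H=\{\|y\|<1,\ y_2>0\}$. The derivative $\partial_2\phi$ satisfies $\mathcal G\partial_2\phi=0$ and vanishes on the flat part of $\partial H$. It is negative on the curved part, where Hopf's lemma makes $\nabla\phi$ a negative multiple of $y$. The strong maximum principle gives $\partial_2\phi<0$ in $H$.

Now let $\Omega=y_1\partial_2-y_2\partial_1$. This operator commutes with the Laplacian, and $\partial_1\Omega=\Omega\partial_1+\partial_2$. Therefore
\[
\mathcal G\Omega\phi=\Omega\mathcal G\phi+\partial_2\phi=\partial_2\phi<0\qquad\text{in }H.
\]
The function $\Omega\phi$ vanishes on both parts of $\partial H$. The maximum principle gives $\Omega\phi>0$ in $H$. This is the derivative of $T$ with respect to $\psi\in(0,\pi)$.
\end{proof}

\subsection{The uniformity inequality}

We use the following form of the envelope theorem \citep{danskin}. Suppose that a function and its gradient in a Euclidean parameter are jointly continuous, and maximize it over a compact metric space. On a set of parameters where the maximizer is unique, the maximizer is continuous. In the interior of that set the maximum is $C^1$, and its gradient is the parameter gradient at the maximizer.

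\begin{proof}[Proof of Theorem~\ref{thm:uniformity}]
If $v=0$, then $\mu$ is a point mass and both sides vanish. Otherwise rotate so that $m=re_1$ with $0\le r<1$.

\emph{Test measures.}
For $0\le b\le\beta$ put $\theta=b/\beta$. Let $B_s$ be Brownian motion with generator $\nabla^2/(2\beta)$ started at $\theta e_1$, and let $\tau$ be its hitting time of the sphere. Define
\[
\alpha(dy)=e^{\beta}\,\E\bigl[e^{-\beta\tau/2};\ B_\tau\in dy\bigr].
\]
This measure has full support on the sphere when $b<\beta$. It is a multiple of $\nu$ when $b=0$ and a multiple of $\delta_{e_1}$ when $b=\beta$. For a unit vector $x$, the martingale $\exp(\beta x^\top B_s-\beta s/2)$ is bounded up to time $\tau$. Since $K(x,y)=e^{\beta(x^\top y-1)}$ on the sphere, optional stopping gives
\begin{equation}
\label{eq:potential}
K\alpha(x)=e^{bx_1},\qquad x\in\Sd.
\end{equation}
Set $F(\beta,b)=\log\langle\alpha,\alpha\rangle_K$. Lemma~\ref{lem:dual} yields
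\begin{equation}
\label{eq:G}
U_\beta(\mu)\ge G(\beta,r):=\max_{0\le b\le\beta}\,[\,2br-F(\beta,b)\,].
\end{equation}

\emph{Derivatives of the bound.}
By \eqref{eq:potential} and the Cauchy-Schwarz inequality,
\begin{equation}
\label{eq:F}
F(\beta,b)=\max_\sigma\left[2\log\int e^{by_1}d\sigma(y)-\log\langle\sigma,\sigma\rangle_K\right],
\end{equation}
where $\sigma$ ranges over the weakly compact set of probability measures on $\Sd$. The unique maximizer is the normalization of $\alpha$. Let $(V,Y)$ have the symmetric joint law proportional to $K(x,y)\,\alpha(dx)\,\alpha(dy)$. Its marginals are proportional to $e^{by_1}\alpha(dy)$. The envelope theorem shows that $F$ and $\E V_1$ are continuous for $0\le b\le\beta$. It also shows that $F$ is $C^1$ for $0<b<\beta$, with
\[
\partial_bF=2\,\E V_1,\qquad\partial_\beta F=1-\E V^\top Y.
\]
For $\sigma$ of full support, the bracket in \eqref{eq:F} is strictly convex in $b$. The maximizer has full support at every interior $b$, so $F$ is strictly convex in $b$. Thus $\E V_1$ increases strictly and continuously from $0$ at $b=0$ to $1$ at $b=\beta$.

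It follows that the maximum in \eqref{eq:G} is attained at the unique $b$ with $\E V_1=r$. This point is continuous in $(\beta,r)$ and is interior when $0<r<1$. Hence $G$ is continuous for $0\le r<1$, and $G(\beta,0)=-F(\beta,0)=u(\beta)$. For $0<r<1$, a local application of the envelope theorem gives
\begin{equation}
\label{eq:Gder}
\partial_rG=2\beta\theta,\qquad\partial_\beta G=\E V^\top Y-1,
\end{equation}
where all quantities are evaluated at the maximizing $b$.

\emph{Moment identities.}
Let $0<r<1$. By \eqref{eq:potential}, the conditional law of $Y$ given $V=x$ is
\[
\E\bigl[e^{\beta x^\top(B_\tau-\theta e_1)-\beta\tau/2};\ B_\tau\in dy\bigr].
\]
Girsanov's theorem identifies this with the exit law of the diffusion in Lemma~\ref{lem:exit}. Optional stopping for that diffusion gives $\E[Y\mid V=x]=\theta e_1+T(x)x$. Since $\E V_1=\E Y_1=r$, we obtain
\begin{equation}
\label{eq:moments}
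\E V^\top Y=\theta r+\E T(V),\qquad r=\theta+\E[T(V)V_1].
\end{equation}

\emph{Monotonicity.}
Fix $t>0$ and let $\beta(r)=t/(1-r^2)$, so that $\beta'(r)=2r\beta/(1-r^2)$. Equations \eqref{eq:Gder} and \eqref{eq:moments} give
\begin{align*}
\frac{d}{dr}G(\beta(r),r)
&=\frac{2\beta}{1-r^2}\Bigl[\theta(1-r^2)+r\bigl(\theta r+\E T(V)-1\bigr)\Bigr]\\
&=\frac{2\beta}{1-r^2}\bigl[\theta-r+r\,\E T(V)\bigr]
=-\frac{2\beta}{1-r^2}\Cov\bigl(T(V),V_1\bigr).
\end{align*}
The variable $V_1$ is not constant, and $T(V)$ is a strictly decreasing function of it by Lemma~\ref{lem:exit}. The covariance is therefore negative. Consequently
\[
\Delta_d(t,r)=G\bigl(t/(1-r^2),r\bigr)-u(t)
\]
has the stated properties, and \eqref{eq:G} becomes \eqref{eq:deficit}. Equality $U_\beta(\mu)=u(\beta v)$ with $v>0$ forces $r=0$, and then Lemma~\ref{lem:dual} gives $\mu=\nu$.
\end{proof}

\subsection{Exact recovery and finitely many negatives}

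\begin{proof}[Proof of Theorem~\ref{thm:learned}]
Put $t=\beta v$. The alignment term equals
\[
t-\beta\,\E\,(h(X)-m)^\top(h(X')-m)\ge(1-\lambda)t.
\]
Adding Theorem~\ref{thm:uniformity} gives $\mathcal L(h,\beta)\ge\ell(t)\ge-J_d(\lambda)$.

Under the spectral condition write $h(X)=m+WZ+\varepsilon$, where $WZ$ is the coordinatewise projection $\Pi(h-m)$. Applying \eqref{eq:spectral} to each coordinate and using \eqref{eq:deficit} gives, for nonconstant $h$,
\begin{equation}
\label{eq:master}
\mathcal L(h,\beta)\ge\ell(t)+\gamma\beta\,\E\|\varepsilon\|^2+\Delta_d(t,\|m\|).
\end{equation}
Let $\bar\beta\in(0,\infty]$ and $\beta_0=\min\{\bar\beta,\beta_*\}$. Since $t\le\beta\le\bar\beta$, we have $\ell(t)\ge\ell(\beta_0)$, with equality only at $t=\beta_0$. Every pair $(QZ,\beta_0)$ has loss $\ell(\beta_0)<0$, while a constant encoder has loss zero. By \eqref{eq:master}, a minimizer has $t=\beta_0$, $\varepsilon=0$, and $m=0$. Thus $\beta=\beta_0$ and $\|WZ\|=1$ almost surely, so $W$ is orthogonal.
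\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
The loss $\mathcal L_N$ is obtained from \eqref{eq:loss} by replacing $K\mu(h(X))$ with the average of the $N+1$ kernel values in the batch. These values lie in $[e^{-2\bar\beta},1]$, where the logarithm is $e^{2\bar\beta}$-Lipschitz. Hence $|\mathcal L_N-\mathcal L|\le2e^{2\bar\beta}/\sqrt N$ uniformly, and $\mathcal L(h_N,\beta_N)\to\ell(\beta_*)$.

By \eqref{eq:master}, $t_N\to\beta_*$. Since $\beta_N\ge t_N$, also $\E\|\varepsilon_N\|^2\to0$. Finally $\Delta_d(t_N,\|m_N\|)\to0$, and continuity and strict monotonicity of $\Delta_d$ force $m_N\to0$. Thus $\beta_N\to\beta_*$ and $h_N(X)-W_NZ\to0$ in $L^2$. The matrices $W_N$ are bounded. Every limit point satisfies $\|WZ\|=1$ almost surely and is therefore orthogonal.
\end{proof}

\subsection{Additional output coordinates}

\begin{proof}[Proof of Proposition~\ref{prop:extra}]
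With $s(z,z')=\beta h(z)^\top h(z')$, the loss is $-\E s(Z,Z')+\E\log\int e^{s(Z,y)}d\nu(y)$. Let $\E_*$ denote expectation under vMF pairs with concentration $\beta_*$. Their conditional law has divergence $J_d(\lambda)$ from $\nu$. The Gibbs variational inequality gives
\[
\mathcal L(h,\beta)\ge\E_*s-\E s-J_d(\lambda)
=\beta\sum_{k\ge2}\bigl(a_k(\beta_*)-\lambda_k\bigr)\|h_k\|_2^2-J_d(\lambda),
\]
where $h_k$ is the component of degree $k$. The terms of degree zero and one vanish because $a_1(\beta_*)=\lambda$. This proves sufficiency.

Suppose that $\lambda_k>a_k(\beta_*)$, and let $f$ be a harmonic of degree $k$ with $\|f\|_2=1$. For small $\eta$, the encoder $(\sqrt{1-\eta^2f(z)^2}\,z,\ \eta f(z),0,\dots,0)$ changes the similarity by
\[
\delta s=\beta_*\eta^2\left[f(z)f(z')-\tfrac12z^\top z'\bigl(f(z)^2+f(z')^2\bigr)\right]+O(\eta^4).
\]
The loss changes by $\E_*\delta s-\E\delta s+O(\eta^4)$. The second term in the bracket has the same expectation under both laws. The change is therefore $\beta_*\eta^2(a_k(\beta_*)-\lambda_k)+O(\eta^4)$, which is negative.

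For the mixture with vMF concentration $\kappa$, we have $\lambda_k=(1-\epsilon)a_k(\kappa)$ for $k\ge1$, so $\beta_*<\kappa$. The formula $a_k(t)=I_{d/2-1+k}(t)/I_{d/2-1}(t)$ gives $a_2=a_1A_{d+2}$. Hence $\lambda_2=\lambda A_{d+2}(\kappa)>\lambda A_{d+2}(\beta_*)=a_2(\beta_*)$.
\end{proof}

\subsection{Estimates for the mean cosine}

Bounds of the following type are classical \citep{amos}. We derive the forms needed here.

\begin{lemma}
\label{lem:bessel}
For $t>0$, with $A=A_d(t)$,
\begin{equation}
\label{eq:A}
\frac{nA}{t}\le1-A^2\le\frac{dA}{t}.
\end{equation}
With $s_*=\lambda/(1-\lambda^2)$,
\begin{equation}
\label{eq:beta}
ns_*\le\beta_*\le ds_*,\qquad(1-\lambda)\beta_*\le\frac d2,\qquad
\frac n2\le\frac{J_d(\lambda)}{-\log(1-\lambda^2)}\le\frac d2.
\end{equation}
For $t\ge0$,
\begin{equation}
\label{eq:curvature}
\ell(t)-\ell(\beta_*)\ge\frac{n\lambda^2}{40}\min\left\{\left(\frac t{\beta_*}-1\right)^2,\frac14\right\}.
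\end{equation}
Finally, for $d\ge3$,
\begin{equation}
\label{eq:dimension}
\Lambda_{d-1}\left(\frac{n-1}{n}\,t\right)\le\frac{n-1}{n}\,\Lambda_d(t).
\end{equation}
\end{lemma}

\begin{proof}
Let $S$ be the cosine under the vMF law with concentration $t$. Then $\E S=A$ and $\operatorname{Var}S=A'>0$. Integration by parts gives $\E(1-S^2)=nA/t$, so
\[
A'=1-A^2-nA/t.
\]
The product formula $e^{\Lambda_d(t)}=\prod_k(1+t^2/j_k^2)$, over the positive zeros of the Bessel function of order $d/2-1$, shows that $A/t$ is decreasing. Thus $0<A'\le A/t$, which is \eqref{eq:A}. Setting $t=\beta_*$ gives the first two parts of \eqref{eq:beta}. The third follows by integrating $J_d'(\lambda)=A_d^{-1}(\lambda)$.

Differentiating $\E S^2=1-nA/t$ gives $\Cov(S,S^2)=n(A/t-A')/t$. For an independent copy $\tilde S$, this covariance equals $\frac12\E[(S-\tilde S)^2(S+\tilde S)]\le2A'$. Hence
\[
A'\ge\frac{nA}{t(2t+n)}.
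\]
On $[\beta_*/2,2\beta_*]$ we have $A\ge\lambda/2$, because $A$ increases and $A/t$ decreases. Also $n\le\beta_*/\lambda$, so $t(2t+n)\le10\beta_*^2/\lambda$ there. Thus $\ell''\ge n\lambda^2/(20\beta_*^2)$ on this interval. Convexity of $\ell$ gives \eqref{eq:curvature}.

For the last claim set $f_n(s)=A_{n+1}(ns)$. Then $f_n'=n(1-f_n^2-f_n/s)>0$, and $f_n(s)\sim ns/(n+1)$ as $s\to0$. Hence $f_n>f_{n-1}$ near zero. At a first point of equality we would have $f_n'=\frac n{n-1}f_{n-1}'>f_{n-1}'$, which is impossible. Integrating $f_{n-1}\le f_n$ from $0$ to $t/n$ proves \eqref{eq:dimension}.
\end{proof}

\subsection{Latitude and M\"obius encoders}

\begin{proof}[Proof of Proposition~\ref{prop:competitor}]
The lower bound is \eqref{eq:ceiling}. For the upper bound we consider two cases.

\emph{Case $1-\lambda^2\ge1/d$.}
Convexity of $-\log(1-x)$ on $[0,1-1/d]$ gives
\begin{equation}
\label{eq:log}
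-\log(1-\lambda^2)\le\frac dn\lambda^2\log d.
\end{equation}
Write $z=(z_1,z_\perp)$ and $\hat z=z_\perp/\|z_\perp\|$. Put $t=(n-1)\beta_*/n$ and
\[
h(z)=\bigl(\sqrt{1-t/\beta},\ \sqrt{t/\beta}\,\hat z\bigr).
\]
The vector $\hat Z$ is uniform on $\mathbb S^{d-2}$, so $\mathcal L(h,\beta)=\Lambda_{d-1}(t)-t\,\E\hat Z^\top\hat Z'$. Its squared $L^2$ distance from the linear functions of $Z$ is at most
\[
\E\|\hat Z-Z_\perp\|^2=\E(1-\|Z_\perp\|)^2\le\E Z_1^4\le3/d^2.
\]
It is centered, and $|\lambda_k|\le\lambda$ for $k\ge1$. Hence $\E\hat Z^\top\hat Z'\ge\lambda(1-6/d^2)$. By \eqref{eq:dimension}, \eqref{eq:beta}, and \eqref{eq:log},
\[
\mathcal L(h,\beta)+J_d(\lambda)\le\frac{J_d(\lambda)}n+\frac{6\lambda\beta_*}{d^2}
\le\frac{d^2}{2n^2}\lambda^2\log d+\frac{6\lambda^2}{d(1-\lambda^2)}
\le\lambda^2(\log d+6).
\]

\emph{Case $1-\lambda^2<1/d$.}
Choose $\rho\in[0,1)$ so that $c=(1+\rho^2)/(1-\rho^2)$ equals $\sqrt{\beta/\beta_*}$. Set $a=\rho e_1$, $\xi=2\rho/(1+\rho^2)$, and
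\[
h(z)=a+(1-\rho^2)\frac{z+a}{\|z+a\|^2},\qquad
j(z)=\frac{1-\rho^2}{\|z+a\|^2}=\frac1{c(1+\xi z_1)}.
\]
This M\"obius map is a bijection of the sphere \citep{kato}, and direct calculation gives
\[
\|h(z)-h(z')\|^2=j(z)j(z')\|z-z'\|^2.
\]
Use $2j(z)j(z')\le j(z)^2+j(z')^2$, the symmetry of the pair, and $\E[1-Z^\top Z'\mid Z]=1-\lambda$. The alignment term is then at most $\beta_*(1-\lambda)\E(1+\xi Z_1)^{-2}$. The last expectation is even and convex in $\xi$, so it is largest at $\xi=1$. Since $(1+Z_1)/2\sim\operatorname{Beta}(n/2,n/2)$, its value there is $1+3/(d-5)$. By \eqref{eq:beta} and $d\ge10$, the alignment term is at most $\beta_*(1-\lambda)+3$.

The density $q$ of $\mu$ with respect to $\nu$ satisfies $q(h(z))=j(z)^{-n}$. Evaluating the density along the map, as in \citet{sablica}, and applying Jensen's inequality gives their upper bound
\[
\KL(\mu\|\nu)=n\,\E\log\bigl(c(1+\xi Z_1)\bigr)\le n\log c=\frac n2\log\frac\beta{\beta_*}.
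\]
The function $e^{-u(\beta)}K\mu$ is also a probability density with respect to $\nu$. Gibbs' inequality therefore gives $U_\beta(\mu)\le u(\beta)+\KL(\mu\|\nu)$, and hence
\[
U_\beta(\mu)\le u(\beta_*)+\int_{\beta_*}^\beta\left[\frac n{2t}-\bigl(1-A_d(t)\bigr)\right]dt.
\]
By \eqref{eq:A}, $nA/(t(1+A))\le1-A\le d/(2t)$. The integrand is thus at most $n(1-A)/(2t(1+A))\le nd/(4t^2)$. The integral is at most $nd/(4\beta_*)\le d(1-\lambda^2)/(4\lambda)\le1$. Altogether $\mathcal L(h,\beta)\le-J_d(\lambda)+4$, and $4\le6\lambda^2$ in this case.
\end{proof}

\subsection{The cone law and recovery inside the cone}

Inequality \eqref{eq:master} shows that a good encoder is nearly affine. To show that its linear part is close to a multiple of an orthogonal matrix, we need a bound that depends on the full covariance.

\begin{lemma}
\label{lem:isotropy}
Let $\hat\mu$ be a compactly supported probability measure on $\R^d$ with covariance $\hat\Sigma$. Let $s_1\ge\dots\ge s_d$ be the eigenvalues of $\beta\hat\Sigma$. Then
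\[
(1-\lambda)\beta\tr\hat\Sigma+U_\beta(\hat\mu)\ge\frac d2\log(1-\lambda^2)+\frac{\lambda^2}{11}\sum_{i=1}^d\left(\sqrt{s_i/s_*}-1\right)^2.
\]
\end{lemma}

\begin{proof}
Translate, rotate, and rescale so that $\beta=1$ and $\hat\mu$ is centered with covariance $\operatorname{diag}(s_i)$. For $\omega_i\in[0,1)$, let $\alpha$ be the Gaussian law $\mathcal N(0,\operatorname{diag}(\omega_i))$ weighted by $e^{\|y\|^2/2}$. This is a finite measure with
\[
K\alpha(x)=\exp\Bigl(-\tfrac12\sum_i(1-\omega_i)x_i^2\Bigr),\qquad
\langle\alpha,\alpha\rangle_K=\prod_i(1-\omega_i^2)^{-1/2}.
\]
By Lemma~\ref{lem:dual}, the left side of the claim is at least $\sum_i[(\omega_i-\lambda)s_i+\frac12\log(1-\omega_i^2)]$.

Fix $i$ and put $x=\sqrt{s_i/s_*}$ and $y=(x-1)/(x+1)$. Choose $\omega_i=\lambda+y\lambda(1-\lambda^2)/8$, which lies in $(0,1)$. Between $\lambda$ and $\omega_i$ we have $1-\omega^2\ge\frac34(1-\lambda^2)$. The second derivative of $\frac12\log(1-\omega^2)$ is therefore at least $-4/(1-\lambda^2)^2$ there, and its first derivative at $\lambda$ is $-s_*$. By Taylor's theorem, the $i$th summand exceeds $\frac12\log(1-\lambda^2)$ by at least
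\[
(\omega_i-\lambda)(s_i-s_*)-\frac{2(\omega_i-\lambda)^2}{(1-\lambda^2)^2}
=\frac{\lambda^2(x-1)^2}{8}-\frac{\lambda^2y^2}{32}\ge\frac{\lambda^2(x-1)^2}{11}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cone}]
All implied constants are absolute. Put $\delta=\lambda^2(7+\log d)$ and $t=\beta v$. Proposition~\ref{prop:competitor} and the proof of Theorem~\ref{thm:learned} give
\begin{equation}
\label{eq:near}
\ell(t)\le(1-\lambda)t+U_\beta(\mu)\le\mathcal L(h,\beta)\le-J_d(\lambda)+\delta.
\end{equation}
Choose $d_0\ge10$ so that $40(7+\log d)/n<1/4$ for all $d\ge d_0$. Then \eqref{eq:curvature} gives
\[
(t/\beta_*-1)^2\le40(7+\log d)/n.
\]
This proves \eqref{eq:cone} and shows that $\beta_*/2\le t\le2\beta_*$. Write $h(Z)=m+WZ+\varepsilon$ as before. By \eqref{eq:master} and \eqref{eq:beta},
\begin{equation}
\label{eq:residual}
\frac\beta{\beta_*}\E\|\varepsilon\|^2\le\frac{\delta}{\gamma\beta_*}\le\frac{\lambda(1-\lambda^2)}{\gamma}\cdot\frac{7+\log d}{n}.
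\end{equation}

\emph{An auxiliary measure.}
Let $\Sigma$ be the covariance of $\mu$. We construct a compactly supported $\hat\mu$ such that $\hat\Sigma\succeq\Sigma$, $\tr\hat\Sigma\le(1+3/d)v$, and
\begin{equation}
\label{eq:aux}
(1-\lambda)\beta\tr\hat\Sigma+U_\beta(\hat\mu)\le\frac d2\log(1-\lambda^2)+O(\lambda^2\log d).
\end{equation}
Recall that $-J_d(\lambda)\le\frac n2\log(1-\lambda^2)$. If $1-\lambda^2\ge1/d$, then $\hat\mu=\mu$ works by \eqref{eq:near} and \eqref{eq:log}.

Otherwise $\lambda^2>0.9$. Let $\hat\mu$ be the law of $Rh(Z)$, where $R$ is independent of $Z$ and uniform on $[1,1+\sqrt v/d]$. Its covariance is $(\E R^2)\Sigma+(\operatorname{Var}R)\,mm^\top$, which has the two required properties. The increase in trace adds at most $3(1-\lambda)t/d\le3$ to the left side of \eqref{eq:aux}. For unit vectors $x,y$ and $R,R'\ge1$,
\[
\|Rx-R'y\|^2=RR'\|x-y\|^2+(R-R')^2\ge\|x-y\|^2+(R-R')^2.
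\]
The average of $e^{-\beta(R-R')^2/2}$ over $R'$ is at most $\sqrt{2\pi d^2/t}$. Since $t\ge ns_*/2$,
\[
U_\beta(\hat\mu)\le U_\beta(\mu)+\frac12\log\frac{2\pi d^2}{t}
\le U_\beta(\mu)+\frac12\log(1-\lambda^2)+O(\log d).
\]
Together with \eqref{eq:near}, this proves \eqref{eq:aux}.

\emph{Singular values of the linear part.}
Lemma~\ref{lem:isotropy} and \eqref{eq:aux} give
\[
\sum_i\bigl(\sqrt{s_i}-\sqrt{s_*}\bigr)^2=O(s_*\log d).
\]
Let $w_1\ge\dots\ge w_d$ be the singular values of $\sqrt{\beta/d}\,W$. Since $\hat\Sigma\succeq\Sigma=WW^\top/d+\Cov(\varepsilon)$, Weyl's monotonicity theorem gives $s_i\ge w_i^2$. Therefore
\[
\sum_i\bigl(\sqrt{s_i}-w_i\bigr)^2\le\sum_i(s_i-w_i^2)\le\frac{3t}d+\beta\,\E\|\varepsilon\|^2.
\]
By \eqref{eq:beta}, we also have $d\bigl(\sqrt{s_*}-\sqrt{\beta_*/d}\bigr)^2\le ds_*-\beta_*\le s_*\le\beta_*/n$. Combining the three estimates yields
\[
\sum_i\bigl(w_i-\sqrt{\beta_*/d}\bigr)^2\le O\left(\frac{\beta_*\log d}{d}\right)+3\beta\,\E\|\varepsilon\|^2.
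\]
Let $Q$ be an orthogonal polar factor of $W$. The residual is orthogonal to the linear functions, so
\[
\E\left\|\sqrt{\beta/\beta_*}\,(h(Z)-m)-QZ\right\|^2
=\frac1{\beta_*}\sum_i\bigl(w_i-\sqrt{\beta_*/d}\bigr)^2+\frac\beta{\beta_*}\E\|\varepsilon\|^2.
\]
Substitution of \eqref{eq:residual} proves \eqref{eq:recovery}.

\emph{The lower limit.}
Since $\|h\|=1$, we have $2m^\top(h-m)=v-\|h-m\|^2$, and thus $\E|m^\top(h-m)|\le v\le2\beta_*/\beta$. As $\beta\to\infty$, we have $\|m\|\to1$, and the component of $\sqrt{\beta/\beta_*}\,(h-m)$ along $m$ tends to zero in $L^1$. For every $Q$, the same component of $QZ$ has $L^1$ norm
\[
\E|Z_1|\ge\frac{(\E Z_1^2)^{3/2}}{(\E Z_1^4)^{1/2}}\ge\frac1{\sqrt{3d}}.
\]
The squared $L^2$ distance therefore has lower limit at least $1/(3d)$.
\end{proof}

\end{document}
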